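# On the information lost by summarizing Cox's partial likelihood in high dimensions

Claude

*Autonomous unpublished manuscript*

## Summary

Path algorithms and summary-based analyses for the Cox model replace the log partial likelihood by a quadratic. We determine what this loses, and whether another summary of the data can lose less. Loss is measured by the total variation error in the normalized partial likelihood. There are $n$ subjects, a fixed follow-up period and $p\le n^{1-c}$ covariates. The covariates are an affine image of a fixed number of prognostic variables and of independent normal or bounded noise variables. The quadratic approximation has error $2\Phi(\sigma_n/2)-1+o_P(1)$, where $\sigma_n^2$ is an explicit multiple of $p^3/n^2$, and no summary of $o(np)$ bits has asymptotically smaller expected error. If $p=n^{\gamma+o(1)}$ with $2/3<\gamma<1$, any approximation whose error stays away from one yields a list of $O(n)$ vectors that contains almost every subject's covariates, to relative accuracy $n^{1-3\gamma/2+o(1)}$. In this range the necessary and sufficient length of a summary is asymptotically $(3\gamma/2-1)np\log_2n$ bits for normal noise variables, and $np$ bits for symmetric binary ones.

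*Some key words*: Data reduction; Disclosure; Laplace approximation; Least squares approximation; Partial likelihood; Summary statistic.

## 1. Introduction

We study how far survival data can be reduced while retaining the partial likelihood. Zou (2008) obtained a piecewise-linear selection path by penalizing a quadratic expansion of the log partial likelihood, an approximation that he traced to Cox (1975). Wang & Leng (2007) proposed the same device for general models. Zou proved an oracle property for a fixed number $p$ of covariates, and argued that the expansion discards none of the information in the partial likelihood. The same premise underlies meta-analysis from summary statistics (Lin & Zeng, 2010).

When $p$ grows, existing theory concerns particular approximations. Under smoothness conditions, the normal approximation to a posterior has total variation error of order $p/n^{1/2}$ (Kasprzak et al., 2022), and this order cannot be improved in general (Katsevich, 2023). Higher derivatives extend the range towards $p=o(n)$ (Katsevich & Katsevich, 2026), and polynomial summaries have been proposed as approximately sufficient statistics (Huggins et al., 2017). Lower bounds on the size of a summary are known for families of fixed dimension (Hayashi & Tan, 2018) and for worst-case logistic regression data (Dexter et al., 2024). These results do not identify the best summary of a typical dataset with many covariates.

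Does the quadratic lose information, and, when it does, could another summary do better? We answer both questions for the random designs described in § 2. The loss vanishes exactly when $p=o(n^{2/3})$. Below, at and above this threshold, no summary of $o(np)$ bits improves on the quadratic. When $p$ is a higher power of $n$, a faithful summary must reveal almost all the individual covariate records. We find its minimal length, including the leading constant, for normal and symmetric binary noise variables.

## 2. Background

The data are $D=(y_i,x_i,d_i)_{i=1}^n$, where $y_i$ is the follow-up time, $x_i\in\mathbb R^p$, and $d_i$ indicates failure. Subject $j_r$ is the $r$th of $m$ failures, and $R_r$ is the corresponding risk set. The negative log partial likelihood is

$$\ell(\beta)=\sum_{r=1}^m\Big\{-\beta^{\rm T}x_{j_r}+\log\sum_{j\in R_r}\exp(\beta^{\rm T}x_j)\Big\}.$$

Let $\hat\beta$ be its minimizer and $\hat I=\nabla^2\ell(\hat\beta)$. Zou's method replaces $\ell$ by $(\beta-\hat\beta)^{\rm T}\hat I(\beta-\hat\beta)/2$. Likelihoods matter only up to a constant factor, so we compare the probability measures

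$$\Pi(d\beta)\propto e^{-\ell(\beta)}d\beta,\qquad \Gamma=N(\hat\beta,\hat I^{-1}).$$

Under the conditions below they exist with probability tending to one; otherwise we define them arbitrarily. The measure $\Pi$ is also the flat-prior posterior under a diffuse gamma process prior for the cumulative baseline hazard (Kalbfleisch, 1978).

A *summary* is a possibly randomized function $S$ of the data, together with a probability measure $Q_S$ on $\mathbb R^p$ computed from it. Its error is ${\rm TV}(Q_S,\Pi)=\sup_E|Q_S(E)-\Pi(E)|$. It has $b$ bits if it takes at most $2^b$ values, in which case the mutual information ${\rm MI}(D;S)$ is at most $b\log2$. Summaries may depend on the population distribution and use unlimited computation. This strengthens the lower bounds. Our constructions use the population only to fix coordinates and tolerances for rounding.

*Condition* 1. We have $x_i=\mu+A(z_i^{\rm T},g_i^{\rm T})^{\rm T}$, where $A$ is invertible, $z_i\in\mathbb R^s$ with $s\ge1$ fixed, and $g_i\in\mathbb R^q$ with $q=p-s$. The $g_i$ are independent and identically distributed, and independent of all the $(z_i,y_i,d_i)$. Their coordinates are independent with mean zero and variance one, and are either all normal or all bounded by a fixed constant.

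*Condition* 2. The $(z_i,y_i,d_i)$ are independent copies of a triple $(z,y,d)$ whose law does not depend on $n$, and $z$ is sub-Gaussian. Given $z$, the hazard is $h_0(t)\exp(\alpha_0^{\rm T}z)$ and censoring is independent of failure. The information matrix for $\alpha_0$ is nonsingular. Follow-up ends at $\tau$, with ${\rm pr}(y=\tau)>0$, and $\Lambda_0(y)=\int_0^yh_0>0$ almost surely.

*Condition* 3. For some $c>0$, $s<p\le n^{1-c}$.

Let $w=\Lambda_0(y)\exp(\alpha_0^{\rm T}z)$ be the Cox–Snell residual, let $\theta={\rm pr}(d=1)$, and define

$$\sigma_n^2=\frac{E(w^2)}{6\theta^3}\,\frac{p^3}{n^2}.\tag{1}$$

## 3. Optimal summaries of the partial likelihood

### 3·1. Main idea

In standardized coordinates, the cubic term of a log likelihood splits into a linear Hermite polynomial and a third-order one (Katsevich, 2023). The linear part can be as large as $p/n^{1/2}$. For the partial likelihood it almost cancels, because the weights in each risk set sum to one and the subjects have nearly equal leverages. What remains is governed by a tensor proportional to $\sum_iw_ig_i^{\otimes3}$, and has variance about $\sigma_n^2$.

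The lower bounds come from three properties of this tensor. Two typical datasets whose likelihoods overlap have nearly the same tensor. Two datasets that share only a short summary have nearly orthogonal tensors. Finally, when $p^{3/2}$ is much larger than $n$, the tensor determines its summands.

The last phenomenon is familiar from overcomplete tensor decomposition (Ge & Ma, 2015; Ma et al., 2016). The ratio $p^{3/2}/n$ also governs the chi-squared approximation to likelihood ratio statistics in other models (Portnoy, 1988; Chardon et al., 2026).

### 3·2. Short summaries

**Theorem 1.** *Assume Conditions 1–3, and let $\Phi$ be the standard normal distribution function.*

(a) *The quadratic approximation satisfies* ${\rm TV}(\Gamma,\Pi)=2\Phi(\sigma_n/2)-1+o_P(1)$. *So does a rounded version with $O(p^2\log n)=o(np)$ bits.*

(b) *Every sequence of summaries with* ${\rm MI}(D;S)=o(np)$ *satisfies*

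$$E\{{\rm TV}(Q_S,\Pi)\}\ge2\Phi(\sigma_n/2)-1-o(1).$$

All proofs are in the Appendix. By part (a), Zou's premise holds without any correction for $p=o(n^{2/3})$, well beyond the general bound $p=o(n^{1/2})$.

Part (b) is the main assertion. It places no restriction on the form of $Q_S$, so it covers skew corrections, mixtures, weighted subsamples and learned encodings. Unless they retain order $np$ bits, none recovers any part of what the quadratic misses. If $p/n^{2/3}\to\infty$, each is asymptotically singular with respect to $\Pi$.

### 3·3. Beyond the threshold

The next result applies to summaries of any length, including real-valued ones.

**Theorem 2.** *Assume Conditions 1 and 2, let $p=n^{\gamma+o(1)}$ with $2/3<\gamma<1$, and fix $\varepsilon\in(0,1)$. There is a rule, depending on $n$, $\varepsilon$ and the population but not on the data, that assigns to each probability measure $Q$ on $\mathbb R^p$ a list $\mathcal L(Q)$ of at most $2n/\varepsilon^2$ vectors, with the following property. With probability tending to one, simultaneously for every $Q$ with* ${\rm TV}(Q,\Pi)\le1-\varepsilon$, *all but $o(n)$ subjects satisfy*

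$$\min_{x\in\mathcal L(Q)}p^{-1/2}\,|A^{-1}(x_i-x)|\le n^{1-3\gamma/2+o(1)}.\tag{2}$$

Here $|\cdot|$ is the Euclidean norm. For comparison, guessing $x=\mu$ makes the left side of (2) tend to one. The hypothesis on $Q$ is weak: any surrogate for $\ell$ with uniformly bounded additive error satisfies it for some $\varepsilon$.

**Theorem 3.** *Assume Conditions 1 and 2, and let $p=n^{\gamma+o(1)}$ with $2/3<\gamma<1$. Suppose that the coordinates of $g_i$ are either normal or uniform on $\{-1,1\}$, and put, respectively,*

$$B_n=(3\gamma/2-1)\,np\log_2n\qquad\text{or}\qquad B_n=np.$$

*For every $\varepsilon>0$, some summary with at most $(1+\varepsilon)B_n$ bits has error tending to zero in probability. Every summary with at most $(1-\varepsilon)B_n$ bits has error tending to one in probability.*

The summary that attains the bound is built as follows.

*Step* 1. Record the risk sets, the failures, a central value of $\beta$ under $\Pi$, and the $n$ linear predictors at that value.

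*Step* 2. Record every standardized covariate value on a grid slightly finer than $n/p^{3/2}$.

*Step* 3. Record a quadratic polynomial that corrects the average gradient and Hessian of the resulting surrogate.

### 3·4. Scope

The theorems concern the whole likelihood function. They do not assert frequentist coverage of its level sets. Nor do they exclude accurate estimation of a few coefficients from a short summary when $p$ exceeds $n^{2/3}$. The cancellation in Theorem 1(a) uses the nearly equal leverages implied by Condition 1. The rule in Theorem 2 is not claimed to be computationally efficient.

## 4. Examples

### 4·1. Normal covariates

Let $x_i\sim N(\mu,\Sigma)$ with any nonsingular $\Sigma$. Let the coefficient vector $\beta_0$, sparse or dense, have a fixed value of $\beta_0^{\rm T}\Sigma\beta_0$, and let censoring be independent of the covariates. Condition 1 holds with $s=1$.

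If $\beta_0=0$ and censoring occurs only at $\tau$, then $E(w^2)=2\{\theta+(1-\theta)\log(1-\theta)\}$. For small $\theta$, (1) is approximately $p^3/(6nm)$. The critical dimension is thus of the order of the cube root of the number of subjects times the number of events.

### 4·2. Binary markers

Suppose that a few prognostic variables are accompanied by many independent, irrelevant markers, each uniform on $\{-1,1\}$. If $p=o(n^{2/3})$, then $o(n^{4/3}\log n)$ bits retain the likelihood. If $p=n^{2/3+\varepsilon}$ with $0<\varepsilon<1/3$, then $\{1+o(1)\}n^{5/3+\varepsilon}$ bits are needed, which is the size of the raw marker matrix.

## Appendix

### A·1. Notation and standard results

The partial likelihood is invariant under translation of the covariates, and total variation is invariant under linear reparameterization. We may therefore take $x_i=(z_i,g_i)$, with information $\theta I_s$ per subject for $\alpha_0$. Put

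$$a_i=\frac{(z_i,g_i)}{(n\theta)^{1/2}},\quad b_i=\frac{(0,g_i)}{(n\theta)^{1/2}},\quad \eta_i(v)=\alpha_0^{\rm T}z_i+a_i^{\rm T}v,\quad T=\sum_iw_ib_i^{\otimes3}.$$

Let $V(v)$ be the negative log partial likelihood at the predictors $\eta_i(v)$, and regard all measures as measures in $v$. Let $\pi_{rj}(v)\propto e^{\eta_j(v)}$ be probability weights on $R_r$, and put $w_j(v)=\sum_r\pi_{rj}(v)$. Under $\pi_r$, denote the mean, second moment and covariance of the $a_j$ by $\bar a_r$, $M_r$ and $C_r$. Then $\nabla^2V=\sum_rC_r$, and $\nabla^3V$ is the sum of the third central moments.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and square brackets for contraction. For a third-order tensor, $\|B\|=\sup_{|e|=1}|B[e]|$. Constants $c,C$ may change from line to line. Put

$$\kappa=p/n,\qquad L=\exp\{(\log n)^{2/3}\},\qquad \rho=L^2p^{1/2},\qquad\delta=L^4\kappa^{1/2}.$$

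The notations $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le L^CY$. By Condition 3, $\tilde O(\kappa^{1/2})=o(1)$.

Besides the usual sub-Gaussian, Hanson–Wright and random matrix bounds (Vershynin, 2018), we use three results.

(R1) Let $\mu\propto e^{-U}$ on a convex set on which $\nabla^2U\ge I/2$. Then
$${\rm var}_\mu f\le2E_\mu|\nabla f|^2,\qquad W_2^2(\nu,\mu)/4\le{\rm KL}(\nu,\mu)\le E_\nu|\nabla\log(d\nu/d\mu)|^2,$$
where $W_2$ is Wasserstein distance and KL is relative entropy. A 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/4}$ (Bakry et al., 2014).

(R2) A convex 1-Lipschitz function of the matrix $G=(g_{ik})$ deviates from its mean or median by more than $t$ with probability at most $Ce^{-ct^2}$. This is Gaussian concentration or Talagrand's inequality (Ledoux, 2001).

(R3) For a symmetric tensor $B$, let $Z_B(u)=(B[u,u,u]-3B[I]^{\rm T}u)/6$ with $u\sim N(0,I)$. Then $\nabla^3Z_B=B$, the derivatives of lower order have mean zero, and ${\rm var}(Z_B)=|B|^2/6$. If $|B|^2\to6\sigma^2$ and $\|B\|\to0$, then $Z_B\to N(0,\sigma^2)$ in distribution. This is the theorem of Nualart & Peccati (2005), since both nontrivial self-contractions of $B$ have norm at most $\|B\||B|$. Two such sequences with $\langle B,B'\rangle\to0$ are asymptotically independent (Peccati & Tudor, 2005).

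### A·2. Local behaviour of the partial likelihood

**Lemma 1.** *The following hold with probability tending to one.*

(a) *All $|z_i|$ and $|g_{ik}|$ are at most $C(\log n)^{1/2}$. At least $cn$ subjects have $y_i=\tau$ and $|z_i|\le C$. All but $o(n)$ have $w_i\ge2/L$.*

(b) *For all $i,j$, $|g_i^{\rm T}g_j-p1(i=j)|\le Lp^{1/2}$. Also $\sum_ia_ia_i^{\rm T}\le CI$, and $\sum_i\langle B,g_ig_i^{\rm T}-I\rangle^2\lesssim(n+p^2)|B|^2$ for all matrices $B$.*

(c) *For all $t\in\mathbb R^n$, $|\sum_it_ig_i|\le C(p^{1/2}|t|+n^{1/3}|t|_{3/2})$, where $|\cdot|_k$ is the $\ell_k$ norm.*

(d) *We have $|\nabla V(0)|\le Lp^{1/2}$, $\|\nabla^2V(0)-I\|=o(1)$ and $\max_i|w_i(0)-w_i|\lesssim n^{-1/2}$.*

(e) *We have $|T|^2=6\sigma_n^2+o(1+\sigma_n^2)$.*

*Proof.* Part (a) and the first two claims in (b) are standard. The third follows from the matrix Chernoff inequality (Tropp, 2012), after truncating at $|g_i|^2\le2Lp$, because ${\rm var}(g_i^{\rm T}Bg_i)\le C|B|^2$.

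For (c), let $\mathcal C$ be the $\ell_3$ ball of radius $Cn^{1/3}$ in $\mathbb R^n$. For a unit vector $e$, Markov's inequality gives ${\rm pr}(Ge\in\mathcal C)\ge1/2$. By (R2), ${\rm dist}(Ge,\mathcal C)\le Cp^{1/2}+n^{1/3}$ simultaneously over a $1/2$-net of at most $5^q$ unit vectors, with probability tending to one. Hölder's inequality and $|t|\le|t|_{3/2}$ then bound $t^{\rm T}Ge$ over the net, which proves (c).

For (d), the $z$-block of the score is $O_P(1)$ and the $z$-block of the Hessian tends to $I_s$. Moreover, $w_i(0)=\hat\Lambda(y_i)\exp(\alpha_0^{\rm T}z_i)$, where Breslow's estimator at $\alpha_0$ satisfies $\sup_{t\le\tau}|\hat\Lambda-\Lambda_0|=O_P(n^{-1/2})$ (Andersen & Gill, 1982).

Now condition on the $(z_i,y_i,d_i)$, which determine the weights $\pi_{rj}(0)\le L/n$. The $g$-block of the score, $\sum_j\{w_j(0)-d_j\}b_j$, has mean square $O_P(p)$. The mixed block of the Hessian is $\sum_jc_jb_j^{\rm T}$ with $|c_j|\lesssim n^{-1/2}$, so it has mean square $\tilde O(\kappa)$. The $g$-block is
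$$\sum_jw_j(0)b_jb_j^{\rm T}-\sum_r\Big(\sum_j\pi_{rj}b_j\Big)^{\otimes2}.$$
By Bernstein's inequality and a net, the first term is within $\tilde O(\kappa^{1/2})$ of $\{m/(n\theta)\}I_q$ in operator norm. The second has expected trace $\tilde O(\kappa)$. This proves (d).

For (e), the diagonal part $\sum_iw_i^2|b_i|^6$ of $|T|^2$ is $\{6+o_P(1)\}\sigma_n^2$ if $p\ge n^{1/2}$. Otherwise both it and $\sigma_n$ tend to zero. Independence of coordinates gives
$$E\{(g_1^{\rm T}g_2)^3\mid g_1\}=\sum_kE(g_{2k}^3)g_{1k}^3,\tag{A1}$$
which has mean and variance $O(p)$, while $E(g_1^{\rm T}g_2)^6=O(p^3)$. Given the $w_i$, the off-diagonal part therefore has mean $\tilde O(\kappa)$ and variance $\tilde O(p^3/n^4+p/n^3)$. ∎

We record some consequences. Suppose that $\max_j|a_j^{\rm T}v|\le2$. Then $\pi_{rj}(v)\le L/n$, $|\bar a_r|\lesssim n^{-1/2}$ and $\|M_r\|\lesssim n^{-1}$, so
$$\Big|\nabla^3V(v)-\sum_jw_j(v)a_j^{\otimes3}\Big|\le\sum_r(3|\bar a_r||M_r|+2|\bar a_r|^3)\lesssim\kappa^{1/2}.\tag{A2}$$
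The final bound persists with $b_j$ in place of $a_j$. Indeed, the difference lies in the $3s$ slices having a $z$-index, and each slice has operator norm $\tilde O(n^{-1/2})$.

For $|c_j|\le1$,
$$\Big\|\sum_jc_jb_j^{\otimes3}\Big\|\lesssim\kappa^{1/2},\qquad\Big|\sum_jc_jb_j^{\otimes3}\Big|^2\lesssim n\kappa^3+n^2(p^{1/2}/n)^3\lesssim1+\sigma_n^2.\tag{A3}$$
The first bound holds because the Gram matrix of the $b_j^{\otimes2}$ has row sums $\tilde O(\kappa)$, and $\sum_j(b_j^{\rm T}e)^2\le C$ for unit $e$. The second follows by expanding the square.

Changing all predictors by at most $t$ changes the weights, and hence all variances under $\pi_r$, by factors in $[e^{-2t},e^{2t}]$. Define the convex sets
$$K=\{v:|v|\le\rho,\ \max_j|b_j^{\rm T}v|\le1\},\qquad K_0=\{v:|v|\le\rho/2,\ \max_j|b_j^{\rm T}v|\le\delta\}.$$
On $K$ we have $cI\le\nabla^2V\le CI$ and $\|\nabla^3V\|\lesssim\kappa^{1/2}$. On $K_0$ we have $\max_j|a_j^{\rm T}v|\le2\delta$, and so
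$$\|\nabla^2V-I\|=o(1),\quad\max_j|w_j(v)-w_j|\lesssim\kappa^{1/2},\quad|\nabla^3V-T|\lesssim\kappa^{1/2}(1+\sigma_n).\tag{A4}$$

On all of $\mathbb R^p$, the derivatives of $V$ of orders one to four have norm at most $Cn$, because $|a_j|\le1$. Sets of probability $e^{-cL}$ therefore contribute $o(1)$ to the expectations of polynomials in these derivatives that occur below.

**Lemma 2.** *With probability tending to one, $V$ has a unique minimizer $\hat v\in K_0$. Writing $H=\nabla^2V(\hat v)$, the measures $\Pi$ and $N(\hat v,tH^{-1})$, $0\le t\le1$, each give $K_0$ mass at least $1-e^{-L}$. The leverages $h_i=a_i^{\rm T}H^{-1}a_i$ satisfy*
$$\max_{i,j}|h_i-h_j|\lesssim p^{1/2}/n+\kappa^2.\tag{A5}$$

*Proof.* We use a leave-one-out argument, in the manner of El Karoui (2018). Obtain $V_i$ and $K_i\supseteq K$ from $V$ and $K$ by setting $b_i=0$. Both are independent of $g_i$.

On $K$, the risk-set distributions for $V$ and $V_i$ agree conditionally on $j\ne i$, and both give subject $i$ mass at most $L/n$. Hence, on $K$,
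$$|V-V_i|\le3L,\qquad|\nabla V-\nabla V_i|\lesssim\kappa^{1/2},\qquad\|\nabla^2V-\nabla^2V_i\|\lesssim\kappa.\tag{A6}$$

Let $\hat v$ minimize $V$ over $K$, and let $\hat v_i$ be the least-norm minimizer of $V_i$ over $K_i$. Strong convexity gives $|\hat v|\le CLp^{1/2}\le\rho/4$. By independence, $|b_i^{\rm T}\hat v_i|\le L^3\kappa^{1/2}$ for all $i$ with probability tending to one, so $\hat v_i\in K$. The two first-order optimality conditions give
$$c|\hat v_i-\hat v|^2\le\{\nabla V(\hat v_i)-\nabla V_i(\hat v_i)\}^{\rm T}(\hat v_i-\hat v).$$
Thus $|\hat v_i-\hat v|\lesssim\kappa^{1/2}$ and $|b_i^{\rm T}\hat v|\le\delta/2$. The point $\hat v$ is interior to $K$, so it is the unique global minimizer. The claim about the normal measures follows from normal tail bounds.

Put $H_i=\nabla^2V_i(\hat v_i)$. By (A6) and the bound on $\|\nabla^3V\|$, we have $\|H-H_i\|\lesssim\kappa$. Hence $h_i=b_i^{\rm T}H_i^{-1}b_i+\tilde O(p^{1/2}/n+\kappa^2)$. Apply the Hanson–Wright inequality conditionally on $H_i$, on the event $H_i\ge I/2$. The quadratic form is within $\tilde O(p^{1/2}/n)$ of the trace of the $g$-block of $H_i^{-1}/(n\theta)$. Replacing $H_i$ by $H$ changes this trace by $\tilde O(\kappa^2)$, which proves (A5).

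It remains to treat $\Pi$. Let $\nu\propto e^{-V}1_K$ and $\nu_i\propto e^{-V_i}1_{K_i}$. Independence gives $E\{\nu_i(|b_i^{\rm T}v|>\delta)\}\le2e^{-cL^4}$. With probability tending to one, these masses are therefore at most $e^{-L^3}$ for all $i$, and in particular $\nu_i(K)\ge1/2$. By (A6), $\nu\le2e^{6L}\nu_i$.

The unit ball about $\hat v$ lies in $K$, so $\int_Ke^{V(\hat v)-V}\ge e^{-Cp\log n}$. Strong convexity then gives $\nu(|v|>\rho/2)\le e^{-c\rho^2+Cp\log n}$. Consequently $\nu(K_0)\ge1-e^{-L^2}$.

By Prékopa (1973), $\psi(t)=\log\int_{tK}e^{-V}$ is concave. Since $K_0\subset K/2$, we have $\psi(1)-\psi(1/2)\le2e^{-L^2}$, and hence $\psi(n^2)-\psi(1)\le4n^2e^{-L^2}$. Outside $n^2K$ we have $|v|>n^2$, and convexity gives $V(v)-V(\hat v)\ge c|v-\hat v|$. That region has $\Pi$-mass at most $e^{-cn^2}$. ∎

Let $\mathcal G_n$ be the set of datasets satisfying Lemmas 1 and 2, with deterministic choices of the $o(\cdot)$ terms. Its probability tends to one, and the bounds below are uniform over it. A prime marks quantities belonging to a second dataset $D'$.

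### A·3. Three lemmas on the cubic term

**Lemma 3.** *Suppose that $\sigma_n\to\sigma<\infty$ and $D\in\mathcal G_n$. Put $Z=Z_T(u)$, where $u=H^{1/2}(v-\hat v)$. Under $\Gamma$, $Z\to N(0,\sigma^2)$ in distribution and $\log(d\Pi/d\Gamma)+Z\to-\sigma^2/2$ in probability.*

*Proof.* The first claim follows from (R3), (A3) and Lemma 1(e). Let
$$R(v)=V(v)-V(\hat v)-|u|^2/2,\qquad J(v)={\rm tr}\{H^{-1}\nabla^2V(v)\}.$$
Write $E_t$ for expectation under $N(\hat v,tH^{-1})$. The heat equation gives
$$E_\Gamma\nabla^kR=\frac12\int_0^1E_t\nabla^kJ\,dt\qquad(k=1,2).$$

Now $J=J_1-J_2$, where $J_1=\sum_{r,j}\pi_{rj}h_j$ and $J_2=\sum_r\bar a_r^{\rm T}H^{-1}\bar a_r$. With $\bar h_r=\sum_j\pi_{rj}h_j$,
$$\nabla^kJ_1=\sum_{r,j}\pi_{rj}(h_j-\bar h_r)(a_j-\bar a_r)^{\otimes k}\qquad(k=1,2).$$
For $k=1$ the term $\bar a_r$ drops out. Let $\epsilon$ be the left side of (A5). On $K_0$ we obtain $|\nabla J_1|\lesssim n^{1/2}\epsilon$ and $|\nabla^2J_1|\le Cp^{1/2}\epsilon$. Both are $\tilde O(n^{-1/6})$, since $p=O(n^{2/3})$.

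Next, $\nabla J_2=2\sum_rC_rH^{-1}\bar a_r$ has norm $\tilde O(n^{-1/2})$. The matrix
$$\nabla^2J_2=2\sum_r\Big\{C_rH^{-1}C_r+\sum_j\pi_{rj}\,\bar a_r^{\rm T}H^{-1}(a_j-\bar a_r)\,(a_j-\bar a_r)^{\otimes2}\Big\}$$
has operator norm $\tilde O(p^{1/2}/n)$, and so Frobenius norm $\tilde O(\kappa)$. Thus $|E_\Gamma\nabla R|+|E_\Gamma\nabla^2R|\to0$.

Apply the Gaussian Poincaré inequality three times to $F=R-Z$, in the coordinate $u$. By (A4),
$${\rm var}(F)\le E|\nabla F|^2\le|E\nabla F|^2+|E\nabla^2F|^2+E|\nabla^3F|^2\to0.$$
In particular $E_\Gamma|\nabla R|^2=O(1)$, and $d\Pi/d\Gamma=c_n\exp\{-Z+o_P(1)\}$ for some constants $c_n$.

To identify $c_n$, let $\Pi_0$ and $\Gamma_0$ be the two measures conditioned on $K_0$. There $\nabla R$ has Lipschitz constant $o(1)$, so (R1) gives
$${\rm KL}(\Pi_0,\Gamma_0)\le E_{\Pi_0}|\nabla R|^2\le2E_{\Gamma_0}|\nabla R|^2+o(1)\,{\rm KL}(\Pi_0,\Gamma_0).$$
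The relative entropy is finite because $K_0$ is compact, so it is bounded. The densities $d\Pi_0/d\Gamma_0$ are therefore uniformly integrable. They have mean one, and $K_0$ has mass tending to one under both $\Pi$ and $\Gamma$. Hence $c_n\to e^{-\sigma^2/2}$. ∎

Let ${\rm aff}(P,Q)=\int(dP\,dQ)^{1/2}$, and recall that ${\rm aff}\ge1-{\rm TV}$. The next lemma does not require either measure to be close to normal. Its proof is a third-order variance bound of Bhattacharyya type.

**Lemma 4.** *Fix $\varepsilon>0$. If $D,D'\in\mathcal G_n$ and* ${\rm aff}(\Pi,\Pi')\ge\varepsilon$, *there are nonnegative $\bar w_i$ and $\bar w_i'$, within $\tilde O(\kappa^{1/2})$ of $w_i$ and $w_i'$, such that*
$$\Big|\sum_i\bar w_ib_i^{\otimes3}-\sum_i\bar w_i'b_i'^{\otimes3}\Big|\le C_\varepsilon.$$

*Proof.* The function $\psi(t)=\log\int(d\Pi)^{1-t}(d\Pi')^t$ is convex, vanishes at 0 and 1, and satisfies $\psi(1/2)\ge\log\varepsilon$. Thus $\psi\ge2\log\varepsilon$ on $[1/4,3/4]$. A second difference shows that $\psi''(t)\le32\log(1/\varepsilon)$ for some $t$ in that interval.

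For this $t$, put $U=(1-t)V+tV'$ and $\nu\propto e^{-U}$. Then ${\rm var}_\nu(V-V')=\psi''(t)$. Hölder's inequality and Lemma 2 give $\nu(K_0\cap K_0')\ge1-2\varepsilon^{-2}e^{-L/4}$. On $K_0\cap K_0'$, both $\|\nabla^2U\|$ and $\|\nabla^3U\|$ are at most 2.

For a vector field $\phi$, let $\mathcal D\phi=\phi^{\rm T}\nabla U-{\rm div}\,\phi$. Integration by parts and differentiation give
$$E_\nu(f\mathcal D\phi)=E_\nu(\phi^{\rm T}\nabla f),\qquad\partial_k\mathcal D\phi=\mathcal D\partial_k\phi+(\nabla^2U\phi)_k.$$
Together these imply $E_\nu(\mathcal D\phi)^2\le E_\nu(\phi^{\rm T}\nabla^2U\phi)+E_\nu|\nabla\phi|^2$. There are no boundary terms, because $\nu$ has exponential tails.

Let $\mathcal D$ act on the first index of a tensor field, and put $N(\phi)=(E_\nu|\phi|^2)^{1/2}$. For fields that are bounded by $n^C$ together with their derivatives, we obtain
$$N(\mathcal D\phi)\le C\{N(\phi)+N(\nabla\phi)\}+o(1),$$
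$$N(\nabla\mathcal D\phi)\le C\{N(\phi)+N(\nabla\phi)+N(\nabla^2\phi)\}+o(1).$$

Take a constant third-order tensor $B$ with $|B|=1$. The first inequality bounds $N(\mathcal DB)$. The fields $\nabla\mathcal DB$ and $\nabla^2\mathcal DB$ are contractions of $B$, over one index, with $\nabla^2U$ and $\nabla^3U$, so their $N$-norms are also bounded. The two inequalities now bound $N(\mathcal D^2B)$ and $N(\nabla\mathcal D^2B)$, and then $N(\mathcal D^3B)$.

Since $\mathcal D^3B$ has mean zero,
$$\langle B,E_\nu\nabla^3(V-V')\rangle={\rm cov}_\nu(V-V',\mathcal D^3B)\le C_\varepsilon.$$
Take $\bar w_i=E_\nu\{w_i(v)\mid K_0\cap K_0'\}$, and likewise $\bar w_i'$. The result follows from (A2) and (A4). ∎

**Lemma 5.** *Suppose that $\liminf\sigma_n>0$. If $D$ and $D'$ each follow the model and* ${\rm MI}(D;D')=o(np)$, *then $\langle T,T'\rangle=o_P(\sigma_n^2)$.*

*Proof.* The calculation for Lemma 1(e) shows that truncating the $w_i$ at $M$ changes $T$ by a tensor of squared norm $6\sigma_n^2\{E(w-M)_+^2/E(w^2)+o_P(1)\}$. We may therefore replace all weights by their truncations at a fixed $M$. It remains to show that
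$$Y=\sum_{i,j}w_iw_j'(g_i^{\rm T}g_j'/p)^3=o_P(n).$$

First let $D$ and $D'$ be independent. Condition on $D'\in\mathcal G_n$ and on the $w_i$. Since $n^{1/3}=O(p^{1/2})$, Lemma 1(c) and duality give
$$\sum_j|g^{\rm T}g_j'|^3\le Cp^{3/2}|g|^3\qquad(g\in\mathbb R^q).\tag{A7}$$
The functions $N_\pm(g)=\{\sum_jw_j'(g^{\rm T}g_j'/p)_\pm^3\}^{1/3}$ are thus convex and $Cp^{-1/2}$-Lipschitz. They are at most a constant $C_1$ when $|g|\le2p^{1/2}$.

Let $\chi(t)=t^3$ on $[0,C_1]$, continued along its tangent beyond $C_1$. Then $F_\pm(G)=\sum_iw_i\chi\{N_\pm(g_i)\}$ are convex and $C(n/p)^{1/2}$-Lipschitz, and $Y=F_+-F_-$ when $D\in\mathcal G_n$. The event $|g_i|>2p^{1/2}$ has exponentially small probability, so (A1) gives
$$n^{-1}E(F_+-F_-)=\tilde O(n/p^2)+o(1)=o(1).$$
By (R2), the event $\mathcal E=\{|Y|>\varepsilon n;\ D,D'\in\mathcal G_n\}$ has probability at most $Ce^{-cnp}$, where $c$ depends on $\varepsilon$ and $M$.

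For the actual joint law, apply the data processing inequality to the indicator of $\mathcal E$. It gives
$${\rm pr}(\mathcal E)\le\frac{{\rm MI}(D;D')+\log2}{cnp-\log C}\to0.\qquad∎$$

### A·4. Proof of Theorem 1

By passing to subsequences, assume that $\sigma_n\to\sigma\in[0,\infty]$. On $\mathcal G_n$, round the entries of $(\hat v,H)$ to multiples of $n^{-5}$, giving $(\tilde v,\tilde H)$. Off $\mathcal G_n$, use $(0,I)$. This takes $O(p^2\log n)$ bits, and $\tilde\Gamma=N(\tilde v,\tilde H^{-1})$ satisfies ${\rm TV}(\tilde\Gamma,\Gamma)=o_P(1)$.

Append $(\tilde v,\tilde H)$ to $S$, which preserves ${\rm MI}(D;S)=o(np)$. Let $D'$ be a conditionally independent copy of $D$ given $S$. Then ${\rm MI}(D;D')=o(np)$.

*Case* 1: $\sigma=\infty$. If $D,D'\in\mathcal G_n$ and ${\rm aff}(\Pi,\Pi')\ge\varepsilon$, Lemma 4 and (A3) give $|T-T'|=o(\sigma_n)$. Hence $\langle T,T'\rangle=\{6+o(1)\}\sigma_n^2$. By Lemma 5 this has probability tending to zero, so $E\{{\rm aff}(\Pi,\Pi')\}\to0$.

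Write $\pi$ for the density of $\Pi$. The Cauchy–Schwarz inequality gives
$$[E\{{\rm aff}(Q_S,\Pi)\mid S\}]^2\le\int[E\{\pi(v)^{1/2}\mid S\}]^2dv=E\{{\rm aff}(\Pi,\Pi')\mid S\}.$$
Thus ${\rm TV}(Q_S,\Pi)\to1$ in probability. This proves (b), and the choice $Q_S=\tilde\Gamma$ proves (a).

*Case* 2: $\sigma<\infty$. Let $\log W\sim N(-\sigma^2/2,\sigma^2)$. By Lemma 3,
$${\rm TV}(\Gamma,\Pi)\to1-E\min(1,W)=2\Phi(\sigma/2)-1$$
in probability, which proves (a). Part (b) is trivial if $\sigma=0$, so suppose that $\sigma>0$.

Draw $\tilde u\sim N(0,I)$ independently of $(D,S,D')$, and put $v=\tilde v+\tilde H^{-1/2}\tilde u$. Let $f$, $f'$ and $f_Q$ be the densities at $v$, relative to $\tilde\Gamma$, of $\Pi$, $\Pi'$ and the absolutely continuous part of $Q_S$.

Rounding changes $u$ by $O_P(n^{-3})$, and so changes $Z_T(u)$ by $o_P(1)$. By Lemma 3, $\log f=-Z_T(\tilde u)-\sigma^2/2+o_P(1)$, and similarly for $f'$. Lemma 5 and (R3) show that $(f,f')$ converges in distribution to two independent copies of $W$.

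For $t>0$, the variable $F(t)={\rm pr}(f>t\mid S,\tilde u)$ has mean ${\rm pr}(f>t)$ and second moment ${\rm pr}(f>t,f'>t)$. It therefore tends to ${\rm pr}(W>t)$ in mean square. Since $f_Q$ is a function of $(S,\tilde u)$, for each fixed $M$,
$$\begin{aligned}E\min(f_Q,f)&\le E(f-M)_++\int_0^ME\{1(f_Q>t)F(t)\}\,dt\\&\le E(W-M)_++E\min(f_Q,W)+o(1),\end{aligned}$$
where $W$ is independent of $f_Q$. Here we used $E(f-M)_+\le1-E\min(f,M)$.

Because $Ef_Q\le1$, Jensen's inequality gives $E\min(f_Q,W)\le E\min(1,W)$. The left side of the display is $1-E\{{\rm TV}(Q_S,\Pi)\}+o(1)$. Letting $M\to\infty$ proves (b). ∎

### A·5. Proof of Theorem 2

Given $Q$, consider the datasets in $\mathcal G_n$ whose normalized likelihoods have affinity at least $\varepsilon$ with $Q$. Choose a maximal subfamily with pairwise affinities below $\varepsilon^2/2$. For any $k$ such datasets, the Cauchy–Schwarz inequality applied to the sum of the root densities gives $k^2\varepsilon^2\le k+k^2\varepsilon^2/2$. Hence $k\le2/\varepsilon^2$. Let $\mathcal L(Q)$ consist of all the covariate vectors in the subfamily.

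If $D\in\mathcal G_n$ and ${\rm TV}(Q,\Pi)\le1-\varepsilon$, maximality supplies a member $D'$ with ${\rm aff}(\Pi,\Pi')\ge\varepsilon^2/2$. Put
$$\omega=n/p^{3/2}=n^{1-3\gamma/2+o(1)},\qquad e_i=g_i/|g_i|,$$
and note that $\omega\ge p^{-1/2}$. By Lemma 4, the tensor
$$\Delta=\sum_ic_ie_i^{\otimes3}-\sum_jc_j'e_j'^{\otimes3},\qquad c_i=\bar w_i(|g_i|^2/p)^{3/2},$$
satisfies $|\Delta|^2\le Cn\omega^2$. All the $c_i$ and $c_j'$ are nonnegative and $\tilde O(1)$, and $c_i\ge1/L$ for all but $o(n)$ subjects.

*A rough matching.* We claim that every unit vector $e$ satisfies
$$\sum_j(e^{\rm T}e_j)_+^3\le\max_j(e^{\rm T}e_j)_++\tilde O(\omega^{1/4}),\tag{A8}$$
and likewise for the $e_j'$. Let $X$ be the contribution of the indices with $0<e^{\rm T}e_j\le\omega^{1/4}$. Apply Lemma 1(c) with $t_j=(e^{\rm T}e_j)^2/|g_j|$ on these indices. It gives $X\le C\{(\omega^{1/4}X)^{1/2}+\omega^{1/3}X^{2/3}\}$, so $X\le C\omega^{1/4}$.

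By (A7), at most $C\omega^{-3/4}$ indices have $e^{\rm T}e_j>\omega^{1/4}$. Their Gram matrix has norm at most $1+\tilde O(\omega^{-3/4}p^{-1/2})$. The sum of $(e^{\rm T}e_j)^2$ over them is therefore at most $1+\tilde O(\omega^{1/4})$, and (A8) follows.

Put $m_i=\max_j(e_i^{\rm T}e_j')_+$. Lemma 1(b) gives $|\sum_ic_ie_i^{\otimes3}|^2=\sum_ic_i^2+\tilde O(n\omega)$, and similarly for $D'$. Expand $|\Delta|^2$, bound $2c_ic_j'$ by $c_i^2+c_j'^2$, and apply (A8) to both datasets. This yields
$$\sum_ic_i^2(1-m_i)\lesssim n\omega^{1/4}.$$
Thus, for all but $o(n)$ subjects $i$, there is a $j$ such that $\xi=e_i-e_j'$ satisfies $|\xi|\le\omega^{1/10}$.

*Refinement.* We use one step of the tensor power method; compare Anandkumar et al. (2015). Lemma 1(b) gives
$$\sum_i|\Delta[g_ig_i^{\rm T}-I]|^2\lesssim p^2n\omega^2,\qquad|\Delta[I]|=\Big|\sum_ic_ie_i-\sum_jc_j'e_j'\Big|\lesssim np^{-1/2}=p\omega.$$
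Hence $|\Delta[e_i,e_i]|\lesssim\omega$ for all but $o(n)$ subjects. For such a subject and its match,
$$\Delta[e_i,e_i]=c_ie_i-c_j'(e_i^{\rm T}e_j')^2e_j'+\sum_{k\ne i}c_k(e_i^{\rm T}e_k)^2e_k-\sum_{k\ne j}c_k'(e_i^{\rm T}e_k')^2e_k'.$$

For a unit vector $e$ we have $\sum_k|e^{\rm T}e_k|\le Cnp^{-1/2}$, so the first sum is $\tilde O(\omega)$. In the second, use $(e_i^{\rm T}e_k')^2\le2(e_j'^{\rm T}e_k')^2+2(\xi^{\rm T}e_k')^2$. Hölder's inequality and (A7) then bound that sum by $\tilde O(\omega+|\xi|^2)$.

Projecting orthogonally to $e_j'$ and using $c_i\ge1/L$ gives $|\xi|\lesssim\omega+|\xi|^2$. Since $|\xi|\le\omega^{1/10}$, it follows that $|\xi|\lesssim\omega$. Finally, the lengths $|g_i|$ and $|g_j'|$ differ by $\tilde O(1)$, and $|z_i-z_j'|\lesssim1$. This proves (2). ∎

### A·6. Proof of Theorem 3

*Lower bound.* Fix $\varepsilon'\in(0,1)$, and use the lists of Theorem 2 for this constant. A ball of radius $p^{1/2}\omega n^{o(1)}$ contains $g_i$ with probability at most $(C\omega n^{o(1)})^q$ in the normal case, and $2^{-q+o(p)}$ in the binary case.

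For a fixed list of $O(n)$ vectors, independence and a union bound over the exceptional subjects show that (2) holds for all but $o(n)$ subjects with probability at most $2^{-\{1-o(1)\}B_n}$. A summary with $(1-\varepsilon)B_n$ bits produces at most $2^{(1-\varepsilon)B_n}$ lists. Hence ${\rm pr}\{{\rm TV}(Q_S,\Pi)\le1-\varepsilon'\}\to0$.

*Upper bound.* Work on $\mathcal G_n$. Fix $\varepsilon'>0$, and choose $\zeta\sim\omega n^{-\varepsilon'}$ with $1/\zeta$ an integer. Round each coordinate of $(z_j,g_j)$ to an adjacent multiple of $\zeta$, giving $\tilde a_j=a_j+\xi_j$. Choose the rounding so that, for $j\ne k$,
$$|\xi_j^{\rm T}a_k|\lesssim\zeta p^{1/2}/n,\qquad|\xi_j^{\rm T}\xi_k|\lesssim\zeta^2p^{1/2}/n,\qquad\sum_j\xi_j\xi_j^{\rm T}\le C\zeta^2I.\tag{A9}$$
Such a choice exists, because independent unbiased rounding satisfies (A9) with probability tending to one. Also $|\xi_j|\le C\zeta\kappa^{1/2}$.

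Let $\bar v$ be the mean of $\Pi(\cdot\mid K_0)$, rounded to multiples of $n^{-5}$. Let $\tilde V(v)$ be the negative log partial likelihood at the predictors $\eta_j(\bar v)+\tilde a_j^{\rm T}(v-\bar v)$, with weights $\tilde w_j(v)$. Define the convex sets
$$K_1=\{v\in K_0:\max_j|\xi_j^{\rm T}(v-\bar v)|\le\zeta\delta\},\qquad\tilde K=\{v:|v|\le\rho,\ \max_j|\tilde a_j^{\rm T}(v-\bar v)|\le6\delta\}.$$
Then $K_1\subset\tilde K$. By (R1) and Lemma 2, $\Pi(K_1)\ge1-2e^{-L}$.

On $\tilde K$ the new predictors are within $9\delta$ of $\eta_j(0)$. With the last bound in (A9), this gives $\|\nabla^2\tilde V-I\|=o(1)$ there, and (A2) holds for $\tilde V$. On $K_1$ we also have $|\tilde w_j(v)-w_j(v)|\lesssim\zeta$.

Write $\tilde a_j^{\otimes3}-a_j^{\otimes3}$ as three products, each with one factor $\xi_j$, and expand squared norms as in (A3), using (A9). We obtain
$$\sup_{K_1}|\nabla^3V-\nabla^3\tilde V|\lesssim\kappa^{1/2}+\zeta/\omega,$$
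so this supremum tends to zero.

Let $\Pi_1=\Pi(\cdot\mid K_1)$. Choose a quadratic polynomial $P$ with $P(0)=0$ such that the gradient and Hessian of $F=V-\tilde V-P$ have mean zero under $\Pi_1$. Its coefficients are at most $n^C$ in size, and $\|\nabla^2P\|=o(1)$. Two applications of the Poincaré inequality in (R1) give $E_{\Pi_1}|\nabla F|^2\to0$.

Put $Q\propto e^{-\tilde V-P}1_{\tilde K}$, to which (R1) applies. Since $|\nabla F|\le n^C$ on $\tilde K$,
$${\rm KL}\{\Pi(\cdot\mid\tilde K),Q\}\le E_{\Pi_1}|\nabla F|^2+n^Ce^{-L}\to0.$$
By Pinsker's inequality, ${\rm TV}(Q,\Pi)\to0$. Rounding the $\eta_j(\bar v)$ and the coefficients of $P$ to a sufficiently small fixed power of $n$ changes the log density by $o(1)$, uniformly on $\tilde K$.

The risk sets, the failures, $\bar v$, the predictors, $P$ and the rounded $z_j$ take $O\{(n+p^2)\log n\}=o(np)$ bits. Each normal $g_{jk}$ takes $\{3\gamma/2-1+\varepsilon'+o(1)\}\log_2n$ bits. Each binary $g_{jk}$ is already on the grid and takes one bit. Choosing $\varepsilon'$ small enough completes the proof. ∎
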